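# The Price of Curvature in Differentiable Geometric Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometric deep network (GDN) is a feedforward network followed by the Riemannian exponential map of the output space. Kratsios and Papon proved that GDNs with Cartan–Hadamard outputs are universal on balls of any radius $R$. The constants in their complexity bounds grow exponentially in $R$, and we determine how far this growth can be reduced.

Suppose that the sectional curvature lies in $[-b^2,-a^2]$ and that the first $k\ge0$ covariant derivatives of the curvature tensor are bounded. Put $\gamma=\max\{0,\frac b{k+1}-a\}$. We show that every 1-Lipschitz map on a $p$-dimensional ball of radius $R$ is $\epsilon$-approximated by a ReLU GDN with $\epsilon^{-p/2}e^{p\gamma R/2}$ parameters, up to a factor polynomial in $R$ and $\log(1/\epsilon)$. Conversely, in every output dimension $m\ge p+2$, we construct one manifold and one map that attain the exponent $p\gamma/2$.

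For all $p\ge1$ and $m\ge3$, the worst-case cost is polynomial in $R$ exactly when $b\le(k+1)a$. For $k=1$ this is quarter pinching. Beyond the threshold, the cost stays exponential even if the base point is trained within any subexponential distance. As applications, we obtain polynomial bounds for hyperbolic and for positive-definite matrix outputs.

## 1 Introduction

Many learning models produce non-Euclidean predictions by computing a tangent vector and following the geodesic it determines. Examples include the hyperbolic networks of Ganea et al. (2018) and regressors for covariance matrices in the geometry of Pennec et al. (2006). Both output spaces are Cartan–Hadamard manifolds, on which such models are universal (Kratsios and Bilokopytov, 2020).

Kratsios and Papon (2022) made this quantitative. Their controlled universal approximation theorem bounds the depth of a GDN $\operatorname{Exp}_{f(0)}\circ g$ that approximates a target $f$ on a ball, and their local-to-global corollary lets the ball be arbitrarily large. The proof approximates $\operatorname{Exp}_{f(0)}^{-1}\circ f$ and multiplies the error by the Lipschitz constant of the exponential map. In curvature $-b^2$ and at radius $R$, this constant is $\sinh(bR)/(bR)$.

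Later work also passes through the tangent space. Jacobsson et al. (2024) bound the amplification of the error using a lower curvature bound. Arabpour et al. (2024) obtain the optimal dependence on $\epsilon$ for GDNs in non-positive curvature. The guarantees of Elamvazhuthi et al. (2026) for exponential readouts again involve the Lipschitz constant of $\operatorname{Exp}$. Combined with the optimal Euclidean rate of Yarotsky (2018), this approach gives

$$O\big(\epsilon^{-p/2}e^{pbR/2}\big)\tag{1}$$

parameters for a 1-Lipschitz target when $b>0$. To our knowledge, it was not known whether any exponential factor is necessary.

### Contributions

We show that an exponential factor is necessary in general, and that the correct replacement for $b$ in (1) is

$$\gamma\triangleq\max\Big\{0,\ \frac{b}{k+1}-a\Big\}.$$

Thus constant negative curvature has only a polynomial cost. On the other hand, a single curve in a 3-manifold with curvature in $[-1.01,-1]$ can require exponentially many parameters at accuracy $\epsilon=1$. The lower bounds allow all widths, depths and real weights.

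### Our Approach

Seen from the base point, a unit ball at distance $R$ can have angular width $e^{-aR}$ in some directions and $e^{-bR}$ in others. A GDN must aim inside this thin set. We insert a *lens*, a small perturbation of the metric that corrugates the set. A feature of width $\delta$ can displace directions by about $\delta^{k+1}$ within the curvature bounds. The displacement matters once $\delta^{k+1}\gg e^{-bR}$, so about $e^{\gamma R}$ relevant features fit along each wide direction. The image of any successful network must record them all.

For the upper bound, we build a network that walks the target back to the base point one unit at a time. Nearby geodesics converge at rate at least $a$, so one Taylor polynomial per step serves many inputs. Errors are amplified at rate at most $b$, which fixes the precision of each step.

Several ingredients are borrowed. Counting sign patterns follows Warren (1968) and Goldberg and Jerrum (1995). Storing tables in deep networks and colouring the grid follow Bartlett et al. (1998) and Yarotsky (2018). For the emulation of numerical programs by networks, see Kratsios et al. (2026). Steering geodesics by local changes of metric is familiar in dynamics (e.g. Burago and Ivanov, 2016). Our threshold resembles the bunching conditions for the regularity of horospherical foliations (Hirsch and Pugh, 1975; Hasselblatt, 1994), although we do not use those results.

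### Organization of Paper

Section 2 collects the facts we cite. Section 3 states the lower bounds, the matching upper bound and the applications. Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

### Notation and Standing Assumptions

A *network* is a fully connected feedforward ReLU network. Its *size* is its total number of weights and biases. We write $B_R$ for the closed ball of radius $R$ about $0$ in $\mathbb R^p$. Throughout, $R\ge1$, $0<\epsilon\le1$, $0\le a\le b$, and

$$L\triangleq2+R+\log(1/\epsilon),\qquad q\triangleq\min\{p,m-2\}.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $R$, $\epsilon$ or the network.

## 2 Background

### 2.1 Cartan–Hadamard Manifolds

Let $\mathcal H^k(m,a,b)$ be the class of smooth, complete, simply connected $m$-dimensional Riemannian manifolds $\mathcal Y$ such that:

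- the sectional curvature lies in $[-b^2,-a^2]$;
- for some $\Lambda<\infty$, the curvature tensor satisfies $|\nabla^j\mathrm{Rm}|\le\Lambda$ for $1\le j\le k$.

For $k=0$ only the sectional curvature is constrained, as in Kratsios and Papon (2022). We write $d$ for the distance and $\operatorname{Log}_o=\operatorname{Exp}_o^{-1}$. We identify $T_o\mathcal Y$ linearly with $\mathbb R^m$. The choice of identification is absorbed by the last layer of a network.

We use standard comparison estimates (Petersen, 2016, Chapter 6).

**(G1)** Balls are convex and $\operatorname{Log}_o$ is 1-Lipschitz. The map $\operatorname{Exp}_o$ is $e^{b\rho}$-Lipschitz on $\{|v|\le\rho\}$. The Hessian of $d(o,\cdot)$ has norm at most $b+1/d(o,\cdot)$.

**(G2)** A non-zero perpendicular Jacobi field along a unit-speed geodesic, with $J(0)=0$, satisfies
$$e^{a(s'-s)}\le\frac{|J(s')|}{|J(s)|}\le\frac{s'}{s}e^{b(s'-s)}\qquad(0<s\le s').$$

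### 2.2 ReLU Networks

**(N1)** For $M\ge1$, every $M$-Lipschitz function on $[0,1]^p$ is uniformly within $1/4$ of a network of width $2p+10$ and depth $O(M^{p/2})$ (Yarotsky, 2018, Theorem 2).

**(N2)** For $M\ge2$ and $0<\eta<1$, multiplication on $[-M,M]^2$ is uniformly within $\eta$ of a network with $O(\log(M/\eta))$ neurons (Yarotsky, 2017, Proposition 3).

**(N3)** Any $P$ real polynomials of degree at most $D\ge1$ in $W$ variables realize at most $(8eDP)^W$ sign vectors in $\{-,0,+\}^P$ (Warren, 1968; Goldberg and Jerrum, 1995).

## 3 Main Results on GDNs

For $f:\mathbb R^p\to\mathcal Y$, let $N(f,R,\epsilon)$ be the least size of a network $g$ such that

$$\sup_{x\in B_R}d\big(f(x),\operatorname{Exp}_{f(0)}g(x)\big)\le\epsilon.$$

The base point $f(0)$ is the one used in the controlled universal approximation theorem.

### 3.1 Curvature Can Force Exponentially Large Networks

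**Theorem 1 (Exponential Lower Bound).** *Let $m\ge3$ and $\gamma>0$. There are $\mathcal Y\in\mathcal H^k(m,a,b)$ and a 1-Lipschitz map $f:\mathbb R^p\to\mathcal Y$ such that*
$$\liminf_{R\to\infty}\frac{\log N(f,R,1)}R\ \ge\ \frac{q\gamma}2.$$

At any fixed width, including $p+m+2$, the same bound follows for the depth. The proof also applies to any fixed Lipschitz activation, such as $\tanh$, provided that the weights and biases are bounded by $\exp(R^C)$.

The definition of a GDN allows an arbitrary base point, and one might hope to avoid the obstruction by training it. The next result rules this out.

**Theorem 2 (Training the Base Point Leaves an Exponential Cost).** *Let $m\ge3$ and $0<\gamma'<\frac{k+1}{k+2}\gamma$. For every sufficiently large $R$ there are $\mathcal Y\in\mathcal H^k(m,a,b)$, with $\Lambda$ independent of $R$, and a 1-Lipschitz map $f:\mathbb R^p\to\mathcal Y$ with the following property. If a point $y\in\mathcal Y$ and a network $g$ satisfy $\sup_{B_R}d(f,\operatorname{Exp}_y\circ g)\le1$, then*
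$$\operatorname{size}(g)+d(y,f(0))\ \ge\ e^{q\gamma'R/2}.$$

The target $f(B_R)$ lies within distance $R$ of $f(0)$, so the only base points not covered are exponentially far from it.

### 3.2 Controlled Universal Approximation with the Optimal Exponent

**Theorem 3 (Matching Upper Bound).** *Let $\mathcal Y\in\mathcal H^k(m,a,b)$ and let $f:\mathbb R^p\to\mathcal Y$ be 1-Lipschitz. Then*
$$N(f,R,\epsilon)\le L^C\,\epsilon^{-p/2}\,e^{p\gamma R/2},$$
*where $C$ depends only on $p,m,k,a,b$ and $\Lambda$.*

The power of $\epsilon$ is already optimal for Euclidean outputs (Yarotsky, 2018). Theorems 1 and 3 together give the following.

**Corollary 4 (The Price of Curvature).** *Fix $\epsilon\in(0,1]$, and let $(\mathcal Y,f)$ range over $\mathcal H^k(m,a,b)$ and 1-Lipschitz maps $\mathbb R^p\to\mathcal Y$.*

*(i) **Exact exponent:** If $m\ge p+2$, then*
$$\max_{(\mathcal Y,f)}\ \limsup_{R\to\infty}\frac{\log N(f,R,\epsilon)}R=\frac p2\max\Big\{0,\frac b{k+1}-a\Big\}.$$

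*(ii) **Exact threshold:** If $m\ge3$ and $p\ge1$, then $N(f,R,\epsilon)$ is polynomially bounded in $R$ for every $(\mathcal Y,f)$ if and only if $b\le(k+1)a$.*

| Output space | Exponent in (1) | Optimal exponent |
|---|---|---|
| Curvature in $[-b^2,-a^2]$ | $pb/2$ | $\frac p2(b-a)$ |
| Also $\nabla\mathrm{Rm}$ bounded | $pb/2$ | $\frac p2\max\{0,\frac b2-a\}$ |
| Also $\nabla^j\mathrm{Rm}$ bounded for $j\le k$ | $pb/2$ | $p\gamma/2$ |
| Hyperbolic spaces, positive-definite matrices, surfaces | $pb/2$ | $0$ |

Table 1: Worst-case exponential growth rate of the size in $R$. Optimality in the first three rows is for $m\ge p+2$.

### 3.3 Applications

#### 3.3.1 Hyperbolic Outputs Have Polynomial Cost

Taking $k$ large in Theorem 3 gives the following.

**Corollary 5 (Bounded Geometry).** *Suppose that $\mathcal Y\in\mathcal H^k(m,a,b)$ for every $k$, and let $f$ be 1-Lipschitz. If $a>0$, then $N(f,R,\epsilon)\le L^C\epsilon^{-p/2}$. If $a=0$, then $N(f,R,\epsilon)=e^{o(R)}$ for fixed $\epsilon$.*

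The first case includes real and complex hyperbolic spaces and the universal covers of closed negatively curved manifolds.

#### 3.3.2 Positive-Definite Matrices and Surfaces

In two further cases, zero curvature is compatible with a polynomial bound. The second shows that the hypothesis $m\ge3$ in Theorem 1 is necessary.

**Proposition 6 (Two Polynomial Cases).** *Every 1-Lipschitz $f:\mathbb R^p\to\mathcal Y$ satisfies $N(f,R,\epsilon)\le L^C\epsilon^{-p/2}$ if either:*

*(i) $\mathcal Y$ is the space of symmetric positive-definite matrices of a fixed order, with $d(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F$; or*

*(ii) $\mathcal Y\in\mathcal H^0(2,0,b)$.*

## Conclusion

The exponential constants in the approximation theory of GDNs cannot be removed in general, but they can be removed for the hyperbolic and matrix geometries used in practice. For $m\ge p+2$, their optimal growth rate is determined by the pinching of the curvature and the number of its bounded derivatives.

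### Future Work

Three questions remain open here. For $p\ge m-1\ge2$, we only place the exponent between $(m-2)\gamma/2$ and $p\gamma/2$. With a trained base point, our lower bound loses a factor $\frac{k+1}{k+2}$ in the exponent. Finally, the networks of Theorem 3 have width polynomial in $L$, and we do not know whether constant width suffices.

## Appendix A. Proofs of the Approximation Results

### A.1 Technical Lemmas

Fix $0<h\le1$. A *node* is a point $\nu\in(h/\sqrt p)\mathbb Z^p$, and its *colour* is the class of $\sqrt p\,\nu/h$ modulo 3. The functions
$$\psi_\nu(x)=\prod_{i=1}^p\big(1-\sqrt p\,|x_i-\nu_i|/h\big)_+$$
sum to one. Call $\nu$ *active* at $x$ if $\psi_\nu(x)>0$, which implies $|x-\nu|<h$. Supports of the same colour are at distance at least $h/\sqrt p$ from each other. Only nodes in $B_{R+1}$ will matter.

**Lemma 7 (Networks That Read Tables).** *Let $Q\ge2+R+\log(1/h)$. Give each node a record of at most $Q$ numbers in $[-e^Q,e^Q]$. Consider a program of at most $Q$ additions and multiplications, with real constants, whose input is one weight and one record per colour.*

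*For $x\in B_R$, supply $\psi_\nu(x)$ and the record of $\nu$ for each active node $\nu$. For every other colour, supply weight $0$ and an arbitrary record with entries in $[-e^Q,e^Q]$. Suppose that the output $G(x)\in\mathbb R^m$ does not depend on these arbitrary records, and that all numbers in the computation are bounded by $e^{Q^2}$.*

*Then some network of size at most $Q^Ch^{-p/2}$ is within $e^{-Q}$ of $G$ on $B_R$.*

*Proof.* Suppose that each input and each multiplication has error at most $\eta$. The error after $j$ operations is at most $(4e^{Q^2})^j\eta$, as long as this is at most 1. So $\eta=e^{-Q^C}$ suffices, and by (N2) the program costs $Q^C$ neurons.

The weight of a colour is a product of $p$ periodic tent functions. On $B_R$, each factor is computed exactly by $O(Q)$ iterations of the tent map, followed by an affine map and a ReLU.

To supply the records, rescale their entries to $[0,1]$ and keep $Q^C$ binary digits. Fix a colour and a digit. The function that equals this digit on the support of each node of that colour has a $(\sqrt p/h)$-Lipschitz extension. Approximate it by (N1) and compose with $t\mapsto\min\{1,(2t-\frac12)_+\}$. The result is exact on those supports and lies in $[0,1]$ elsewhere.

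Running these networks in parallel gives total width $Q^C$ and depth $Q^Ch^{-p/2}$. ∎

The next lemma is in the spirit of Eichhorn (1991); we need polynomial dependence on the distance. Call a smooth map from an open subset of $\mathbb R^m$ to $\mathcal Y$ *$\Omega$-regular* if its iterated covariant partial derivatives of orders $1,\dots,k+1$ have norm at most $\Omega$. For a vector field along such a map, we require this for orders $0,\dots,k+1$.

**Lemma 8 (Derivatives of Exp and Log).** *Let $\mathcal Y\in\mathcal H^k(m,a,b)$, let $\Omega\ge2$, and let $z_0$ be $\Omega$-regular.*

*(i) If $z_1$ is $\Omega$-regular and $d(z_0,z_1)\le\Omega$, then $\operatorname{Log}_{z_0}z_1$ is $\Omega^C$-regular.*

*(ii) If $X$ is an $\Omega$-regular field along $z_0$ and $|X|\le5$, then $\operatorname{Exp}_{z_0}X$ is $\Omega^C$-regular.*

*Proof.* Let $\Gamma(\cdot,\tau)$, $0\le\tau\le1$, be the corresponding family of geodesics. Put $T=\partial_\tau\Gamma$, and let a prime denote the covariant $\tau$-derivative. For a word $I$ in the coordinate indices, put $J_I=D_I\Gamma$. Then
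$$J_I''+\mathrm{Rm}(J_I,T)T=E_I,\qquad D_IT=J_I'+E_I^*.$$
Here $E_I$ and $E_I^*$ are universal sums of contractions of $T$, of $\nabla^l\mathrm{Rm}$ with $l<|I|$, and of $J_{I'},J_{I'}'$ with $|I'|<|I|$. For $|I|=1$ both vanish, by the Jacobi equation. The general case follows by applying $D_i$ and using
$$T'=0,\qquad D_iT=J_i',\qquad D_i(V')=(D_iV)'+\mathrm{Rm}(J_i,T)V.$$

We prove $|J_I|+|J_I'|\le\Omega^C$ by induction on $|I|\le k+1$. The induction hypothesis gives $|E_I|+|E_I^*|\le\Omega^C$.

In case (i), non-positive curvature gives $|J_I|''\ge-|E_I|$ wherever $J_I\ne0$. The maximum principle yields $|J_I|\le\Omega+\sup|E_I|$. The equation then bounds $J_I''$, and $|J_I'|\le2\sup|J_I|+\sup|J_I''|$.

In case (ii), both $J_I(0)$ and $J_I'(0)=D_IX-E_I^*(0)$ are bounded by $\Omega^C$. Since $|T|\le5$, Grönwall's inequality applies.

The claims follow because $\operatorname{Log}_{z_0}z_1=T(\cdot,0)$ and $\operatorname{Exp}_{z_0}X=\Gamma(\cdot,1)$. ∎

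An approximating network may reparametrize its target slightly. Our lower bounds therefore count the *images* of networks.

**Lemma 9 (Counting Images).** *Let $K\subset\mathbb R^p$ be a cube of any dimension. Let $\mathcal P_1,\dots,\mathcal P_S\subset\mathbb R^m$ be polyhedra, each defined by at most $4m$ non-strict linear inequalities. As $g$ ranges over networks of size at most $W$, the pattern*
$$\{i:\ g(K)\cap\mathcal P_i\ne\emptyset\}$$
*takes at most $2^{CW(W+\log S)}$ values.*

*Proof.* There are at most $2^W$ architectures; fix one. Declare each hidden neuron on or off, in one of at most $2^W$ ways. The pre-activations and the output then become affine in $x$, with coefficients that are polynomials of degree at most $W$ in the parameters.

The set $g(K)$ meets $\mathcal P_i$ exactly when, for some declaration, a system $Ax\le v$ of at most $W+C$ inequalities is solvable. The system says that $x\in K$, that the declaration is consistent, and that the output lies in $\mathcal P_i$.

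By Farkas' lemma and Carathéodory's theorem, the system is unsolvable exactly when $(0,\dots,0,-1)$ is a non-negative combination of linearly independent rows of $(A\,|\,v)$. By Cramer's rule, the signs of the minors of $(A\,|\,v)$ decide this.

In total there are at most $CS2^W(W+C)^{p+1}$ minors, each of degree at most $(p+1)W$. Apply (N3). ∎

### A.2 Proof of Theorem 3

Put $y=f(0)$ and $n=\lceil R\rceil+2$. Set
$$h_0=\epsilon L^{-C_0},\qquad h=h_0e^{-\gamma R}.$$
The constant $C_0$ is chosen large at the end. The constants in the error estimates do not depend on it.

**Step 1 – Radial Retractions.** Fix a smooth, concave, non-decreasing function $\varsigma$ with $\varsigma(t)=t$ for $t\le-\frac12$ and $\varsigma(t)=0$ for $t\ge\frac12$. For $s=1,\dots,n$ and unit vectors $\theta$, define
$$\varsigma_s(r)=s+\varsigma(r-s),\qquad \pi_s(\operatorname{Exp}_yr\theta)=\operatorname{Exp}_y(\varsigma_s(r)\theta).$$
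Then $\pi_s\pi_l=\pi_s$ for $s<l$, and $\pi_n$ fixes $f(B_{R+1})$. By (G2), each $\pi_s$ is 1-Lipschitz, and its differential has norm at most $e^{-a(r-s)}$ at radius $r\ge s+\frac12$.

Let $\mathcal O$ consist of $y$ and the points $\pi_sf(x')$, where $1\le s\le n$ and $x'$ runs over a 1-net of $B_{R+1}$. We may take $\#\mathcal O\le L^C$. Define
$$\iota(z)=(\operatorname{Log}_oz)_{o\in\mathcal O}.$$
Write $Z[o]$ for the block of a vector $Z$ indexed by $o$, and put $\|Z\|=\max_o|Z[o]|$. By (G1), $\iota$ is 1-Lipschitz.

**Step 2 – The Program.** For each node $\nu$ and each $s<n$, choose $o=o(\nu,s)\in\mathcal O$ within distance 1 of $\pi_{s+1}f(\nu)$. Let $P_{\nu,s}$ be the degree-$k$ Taylor polynomial of $\iota\circ\pi_s\circ\operatorname{Exp}_o$ at
$$v_{\nu,s}=\operatorname{Log}_o\pi_{s+1}f(\nu).$$

On $\{|v|\le2\}$, this map has derivatives of orders up to $k+1$ bounded by $L^C$. To see this, write
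$$\pi_s(z)=\operatorname{Exp}_z\big((1-\varsigma_s(|X|)/|X|)\,X\big),\qquad X=\operatorname{Log}_zy.$$
The scalar factor is a smooth function of $|X|^2$, with derivatives bounded independently of $s$. The points concerned have radius at most $s+4$, so $\pi_s$ moves them by at most 4. Repeated use of Lemma 8 gives the bound.

Let $\lambda(z)=r/\varsigma_1(r)$, where $r=d(y,z)$, with $\lambda(y)=1$. This function is $C$-Lipschitz, and $\operatorname{Log}_yz=\lambda(z)\operatorname{Log}_y\pi_1z$. For $x\in B_R$, compute
$$Z_n=\sum_\nu\psi_\nu(x)\,\iota(f(\nu)),\qquad Z_s=\sum_\nu\psi_\nu(x)\,P_{\nu,s}\big(Z_{s+1}[o(\nu,s)]\big),$$
for $s=n-1,\dots,1$, and output
$$G(x)=\Big(\sum_\nu\psi_\nu(x)\lambda(f(\nu))\Big)Z_1[y].$$

**Step 3 – The Computation Follows Points of $\mathcal Y$.** Fix $x\in B_R$, and put
$$z=f(x),\qquad r=d(y,z),\qquad \bar z_s=\pi_sz,\qquad t_s=(r-s)_+.$$
We use two scales, $\rho_s=he^{-at_s}$ and $\mu_s=he^{-(b-\gamma)t_s}$. Since $a+\gamma\le b\le(k+1)(a+\gamma)$,
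$$\mu_s\le\rho_s\le h,\qquad\rho_s^{k+1}\le h_0^k\mu_s,\qquad e^{bt_s}\mu_s\le h_0.\tag{2}$$
The radius of $\bar z_l$ is at least $\min\{r,l\}-\frac12$. Hence, for $s<l$,
$$\pi_s\text{ is }Ce^{-a(t_s-t_l)}\text{-Lipschitz on the unit ball about }\bar z_l.\tag{3}$$
In particular, $d(\pi_sf(\nu),\bar z_s)\le C\rho_s$ for every active $\nu$.

We claim that there are points $z_n=z,z_{n-1},\dots,z_1$ with
$$\|Z_s-\iota(z_s)\|\le C_1\mu_s\quad(s\le n),\qquad d(z_s,\pi_sz_{s+1})\le e^{3b}\mu_s\quad(s<n).\tag{4}$$

First observe that, if (4) holds for all indices from $s$ to $n$, then
$$d(z_s,\bar z_s)\le Cn\rho_s.\tag{5}$$
Indeed, consider the chain $z_s,\pi_sz_{s+1},\dots,\pi_sz_n=\bar z_s$. The retractions are 1-Lipschitz, so $z_l$ and $\pi_lz_{l+1}$ lie within $Cnh\le\frac14$ of $\bar z_l$. We may therefore apply (3). Since $\pi_sz_{l+1}=\pi_s\pi_lz_{l+1}$, each link has length at most $Ce^{-a(t_s-t_l)}\mu_l\le C\rho_s$. This gives (5).

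If $k=0$, then $P_{\nu,s}$ is the constant $\iota(\pi_sf(\nu))$ and $\mu_s=\rho_s$. So (4) holds with $z_s=\bar z_s$.

If $k\ge1$, we prove (4) with $C_1=1$ by downward induction. For $s=n$ it follows from $|x-\nu|<h$. Assume it for all indices above $s$.

For an active $\nu$, put $o=o(\nu,s)$, $v=Z_{s+1}[o]$ and $z^\nu=\pi_s\operatorname{Exp}_ov$. By (4) and (5), $|v-v_{\nu,s}|\le Cn\rho_s\le\frac12$. Taylor's theorem and (2) give
$$\|P_{\nu,s}(v)-\iota(z^\nu)\|\le L^C\rho_s^{k+1}\le L^Ch_0\mu_s.\tag{6}$$
With $z'=\pi_sz_{s+1}$, (G1) gives $d(z^\nu,z')\le e^{2b}\mu_{s+1}\le e^{3b}\mu_s$. Define
$$z_s=\operatorname{Exp}_{z'}\Big(\sum_\nu\psi_\nu(x)\operatorname{Log}_{z'}z^\nu\Big).$$
This point satisfies the second inequality in (4). Since $k\ge1$, Lemma 8 bounds the second derivatives of $\iota\circ\operatorname{Exp}_{z'}$ on the unit ball by $L^C$. Affine maps commute with averaging, so
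$$\Big\|\sum_\nu\psi_\nu(x)\iota(z^\nu)-\iota(z_s)\Big\|\le L^C\mu_s^2\le L^Ch_0\mu_s.\tag{7}$$
For large $C_0$, the right-hand sides of (6) and (7) sum to at most $\mu_s$. This proves the claim.

**Step 4 – The Error.** Put $\hat z=\operatorname{Exp}_yZ_1[y]$. By (4), (5) and the properties of $\lambda$,
$$d(\hat z,z_1)\le C\mu_1,\qquad|G(x)-\operatorname{Log}_yz|\le L^Ch.\tag{8}$$
If $r\le2$, then (G1) gives $d(\operatorname{Exp}_yG(x),z)\le L^Ch$.

If $r>2$, let $\Pi$ be the radial projection onto the sphere of radius $r$ about $y$. By (G2), it is $CRe^{bt_s}$-Lipschitz on the ball of radius $\frac12$ about $\bar z_s$. Since $\Pi\pi_s=\Pi$, (2) and (4) give
$$d(\Pi\hat z,z)\le d(\Pi\hat z,\Pi z_1)+\sum_{s<n}d(\Pi z_s,\Pi\pi_sz_{s+1})\le CR\sum_{s<n}e^{bt_s}\mu_s\le L^Ch_0.$$
The points $\operatorname{Exp}_yG(x)$ and $\Pi\hat z$ lie on the same ray from $y$, and by (8) their radii differ by at most $L^Ch$.

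In both cases $d(\operatorname{Exp}_yG(x),f(x))\le\epsilon/2$ once $C_0$ is large.

**Step 5 – The Size.** Let the record of $\nu$ contain $\iota(f(\nu))$, $\lambda(f(\nu))$, and the coefficients of all the maps $Z\mapsto P_{\nu,s}(Z[o(\nu,s)])$. We regard these maps as polynomials of degree at most $k$ in *all* coordinates of $Z$, so the program does not depend on the choices $o(\nu,s)$.

A record has at most $L^C$ entries, each bounded by $L^C$. The program has at most $L^C$ operations, and $\|Z_s\|\le CR$ by (4) and (5). Thus Lemma 7 applies with $Q=L^C$.

Enlarge $Q$ so that $e^{b(R+2)}e^{-Q}\le\epsilon/2$. By (G1), the resulting GDN has error at most $\epsilon$. Its size is at most $Q^Ch^{-p/2}\le L^C\epsilon^{-p/2}e^{p\gamma R/2}$. ∎

### A.3 Proofs of Applications

*Proof of Proposition 6.* Take $h=c\epsilon$ with $c$ small. By Lemma 7 and (G1), it suffices to give a program of length $L^C$, with values bounded by $e^{L^C}$, whose output satisfies $d(\operatorname{Exp}_{f(0)}G,f)\le\epsilon/2$.

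(i) After an isometry, $f(0)=I$, and $\operatorname{Exp}_I$ is the matrix exponential. The matrix $A=\sum_\nu\psi_\nu(x)f(\nu)$ satisfies $e^{-h}f(x)\preceq A\preceq e^hf(x)$. Hence $d(A,f(x))\le Ch$.

The spectrum of $E=I-e^{-R-1}A$ lies in $[0,1-e^{-2R-2}]$. The identity $(1-t)^{-1}=\prod_{j\ge0}(1+t^{2^j})$, also used by Kidger and Lyons (2020), gives
$$\log A=(R+1)I-\sum_{j\ge0}\log\big(I+E^{2^j}\big).$$
Keep $CL$ terms, and replace each logarithm by its Taylor polynomial of degree $CL$ about $3/2$. For any prescribed $C'$, a large enough $C$ gives $\log A$ to accuracy $e^{-C'L}$. This suffices by (G1).

(ii) Put $y=f(0)$ and $G=\sum_\nu\psi_\nu\operatorname{Log}_yf(\nu)$. Then $|G(x)-\operatorname{Log}_yf(x)|\le h$. If $d(y,f(x))\le1$, the error is at most $e^{2b}h$.

Otherwise, the directions from $y$ to the ball of radius $h$ about $f(x)$ form an arc shorter than a half-circle. This arc contains the direction of $G(x)$. So some point of that ball lies on the same ray as $\operatorname{Exp}_yG(x)$, and their radii differ by at most $2h$. The error is at most $3h$. ∎

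## Appendix B. Proofs of the Lower Bounds

Both proofs perturb a *background metric* on $\mathbb R\times\mathbb R^q\times\mathbb R^{m-1-q}$:
$$ds_0^2=dt^2+U(t)^2|du|^2+V(t)^2|dw|^2,\qquad U=e^{\int_0^t\alpha},\quad V=e^{\int_0^t\beta}.\tag{9}$$
This warped product is complete. Its curvature operator is diagonal, with eigenvalues among
$$-\alpha^2,\quad-\alpha\beta,\quad-\beta^2,\quad-\alpha^2-\alpha',\quad-\beta^2-\beta'.\tag{10}$$
If $\alpha$, $\beta$ and all their derivatives are bounded, then so is each $\nabla^j\mathrm{Rm}$.

Fix a smooth $\chi\ge0$, compactly supported in $(0,1)$, with $\int\chi=1$. We also use a consequence of Brouwer's theorem: a continuous map of a cube in $\mathbb R^q$ that moves points by at most $\eta$ covers every point of the cube at distance at least $\eta$ from its boundary.

### B.1 Proof of Theorem 1

**Step 1 – The Background.** Put $\zeta_0=\min\{1,(b-a)/2\}$, and define
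$$\zeta(t)=\zeta_0(1+\zeta_0^4t^2)^{-1/4},\qquad\alpha=a+\zeta,\qquad\beta=b-\zeta.$$
Then $|\zeta'|\le\zeta^2/2$ and $a^2+\zeta^2\le\alpha^2\le\beta^2\le b^2-\zeta^2$. By (10), the curvature lies in the open interval $(-b^2,-a^2)$. Moreover, both $\log U(t)-at$ and $bt-\log V(t)$ equal $\int_0^t\zeta$, which is of order $\sqrt t$ as $t\to\infty$.

Let $y$ be the origin and let $(r,\theta)$ be background polar coordinates about it. For a direction $\theta=(\theta_t,\theta_u,\theta_w)$ with $\theta_t>0$, we use the *slopes* $(\bar u,\bar w)=(\theta_u,\theta_w)/\theta_t$ as coordinates. For large integers $j$, put
$$n_j=j^4,\qquad\rho_j=\frac{j}{U(n_j)\int_0^\infty U^{-2}},\qquad\delta_j=\Big(\frac j{V(n_j)}\Big)^{1/(k+1)}.$$
Then $\rho_j/\delta_j=e^{(\gamma+o(1))n_j}$ and $\rho_{j+1}/\rho_j\to0$. We discard finitely many $j$, so that the boxes $\rho_j[\frac12,5]^q$ are disjoint and $2\delta_j<\rho_j<1$.

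**Step 2 – Aiming.** Suppose that the point $(r,\theta)$ lies within background distance 3 of $(n_j,\,jv/U(n_j),\,0)$, where $v\in[1,4]^q$. We claim that, uniformly in $v$,
$$\bar u=\rho_j(v+o(1)),\qquad|\bar w|\le C/V(n_j).\tag{11}$$

The point is within $Cj$ of $(n_j,0,0)$. Since $\operatorname{Log}_y$ is 1-Lipschitz, $\theta_t\to1$ and $r\to\infty$. Its coordinates satisfy
$$u=\frac{jv+O(1)}{U(n_j)},\qquad|w|\le\frac C{V(n_j)}.$$
Along the geodesic from $y$, the momenta $U^2\dot u=\theta_u$ and $V^2\dot w=\theta_w$ are conserved. Hence $\theta_ts\le t(s)\le s$, and
$$u=\theta_u\int_0^rU(t(s))^{-2}ds,\qquad w=\theta_w\int_0^rV(t(s))^{-2}ds.$$
The integrals converge to $\int_0^\infty U^{-2}$ and $\int_0^\infty V^{-2}$. This proves (11).

**Step 3 – The Lenses.** Choose $5\delta_j$-separated points $\bar u_1,\dots,\bar u_{S_j}$ in $\rho_j[2,3]^q$, with
$$S_j=e^{(q\gamma+o(1))n_j}.$$
Fix a smooth function $\varphi(\bar u,\bar w)$, supported in the ball of radius 2, that equals the coordinate $\bar w_1$ on the unit ball. For signs $\sigma_i=\pm1$, chosen separately for each $j$, put
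$$\phi_j(\theta)=\eta_j\delta_j^{k+2}\sum_i\sigma_i\,\varphi\big((\bar u-\bar u_i,\bar w)/\delta_j\big).$$
For positive integers $s_j\to\infty$, define
$$\tilde r=r+\sum_j\chi(r-s_j)\phi_j(\theta),\qquad F=|d\tilde r|^2_{ds_0^2}.$$
Let $\mathcal Y$ carry the metric $F\,ds_0^2$. The sum is locally finite and $F=1$ near $y$, so $F$ is smooth. The $\phi_j$ have disjoint supports, and on the $j$th lens
$$F=(1+\chi'\phi_j)^2+\chi^2|d\phi_j|^2.$$

The $l$th derivatives of $\phi_j$ are $O(\eta_j\delta_j^{k+2-l})$. Those of $|d\phi_j|^2$ are $O(\eta_j^2\delta_j^{2k+2-l})$. Hence $\|F-1\|_{C^{k+2}}=O(\eta_j)$ on this lens, with a constant depending only on $s_j$.

In the new metric, $\tilde r$ has gradient of norm one, so its gradient lines are the geodesics from $y$. Their angular coordinate is constant outside the lenses. Inside the $j$th lens it solves
$$\frac{d\theta}{dr}=\frac{\chi\,\nabla\phi_j}{1+\chi'\phi_j},\tag{12}$$
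where the gradient is taken on the background sphere of radius $r$. In particular, a geodesic that meets this lens keeps its direction in $\operatorname{supp}\phi_j$ and meets no other lens.

By compactness of the shell $\{s\le r\le s+1\}$, there are numbers $\eta(s),c(s)>0$ with the following property. If $s_j=s$ and $\eta_j=\eta(s)$, then for all signs:

(a) On the lens, $\frac12\le F\le2$ and the curvature lies in $[-b^2,-a^2]$. Its first $k$ covariant derivatives exceed their background bounds by at most 1.

(b) Solutions of (12) change their slopes by at most $\delta_j/4$.

(c) A solution that stays within $\delta_j$ of $(\bar u_i,0)$ increases $\sigma_i\bar w_1$ by at least $c(s)\delta_j^{k+1}$.

For (c), note that in this region $\phi_j=\sigma_i\eta_j\delta_j^{k+1}\bar w_1$, so
$$\sigma_i\frac{d\bar w_1}{dr}=\frac{\eta_j\delta_j^{k+1}\chi\,|d\bar w_1|^2}{1+\chi'\phi_j}.$$

Let $s_j\to\infty$ so slowly that $s_j\le j$ and $jc(s_j)\to\infty$. Then $\mathcal Y\in\mathcal H^k(m,a,b)$ for every choice of signs.

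**Step 4 – The Target.** Fix a $\frac12$-Lipschitz map $\Phi:\mathbb R^p\to\mathbb R^q$, supported in some ball $B_{C_0}$, that maps a $q$-dimensional cube $K$ affinely onto $[1,4]^q$.

Let $\mathsf t:[0,\infty)\to[0,\infty)$ start at 0 and increase at unit speed, pausing for time $2C_0j$ at each height $n_j$. Choose $x_j$ with $|x_j|$ at the middle of the $j$th pause. Define
$$f(x)=\Big(\mathsf t(|x|),\ \sum_j\frac{j}{U(n_j)}\Phi\Big(\frac{x-x_j}j\Big),\ 0\Big).$$
Since $F=1$ on the $t$-axis and $F\le2$ everywhere, $f$ is 1-Lipschitz. Also $f(0)=y$. The cube $K_j=x_j+jK$ lies in $B_{R_j}$, where $R_j=n_j+O(j^2)$. It is mapped onto the points considered in Step 2.

**Step 5 – Reading the Signs.** Let $j$ be large, and let $g$ be continuous with $d(f,\operatorname{Exp}_y\circ g)\le2$ on $K_j$.

For $x\in K_j$, the point $\operatorname{Exp}_yg(x)$ is within background distance 3 of $f(x)$. It lies beyond the $j$th lens, and its slopes satisfy (11). So the geodesic leading to it meets no other lens. By (b), the slopes of $g(x)$ satisfy
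$$\bar u=\rho_j(v+o(1)),\qquad|\bar w|\le\delta_j/2.$$
By Brouwer's theorem, each $\bar u_i$ is the $u$-slope of $g(x)$ for some $x\in K_j$.

For any such $x$, (b) shows that (c) applies. Thus the lens increases $\sigma_i\bar w_1$ by at least $jc(s_j)/V(n_j)$. By (11), the final value is at most $C/V(n_j)$. Since $jc(s_j)\to\infty$, the initial value of $\sigma_i\bar w_1$ is negative. Therefore
$$\sigma_i=-1\iff g(K_j)\text{ meets }\mathcal P_i\triangleq\{\theta\in\mathbb R^m:\ \theta_u=\theta_t\bar u_i,\ \theta_{w_1}\ge0\}.\tag{13}$$

Neither $K_j$ nor the $\mathcal P_i$ depend on any signs. By Lemma 9, networks of size at most $c\sqrt{S_j}$ produce fewer than $2^{S_j}$ patterns. Choose the signs of the $j$th lens so that $\{i:\sigma_i=-1\}$ is not among them. Then $N(f,R,1)\ge c\sqrt{S_j}$ for all $R\ge R_j$. Since $R_{j+1}/n_j\to1$, the theorem follows. ∎

**Other activations.** Fix a Lipschitz activation, and consider networks of size at most $W\le e^{CR}$ with parameters bounded by $\exp(R^C)$. By (G1), rounding the parameters to precision $\exp(-WR^{C'})$ changes a GDN of error at most 1 into one of error at most 2. There are at most $\exp(W^2R^{C''})$ rounded networks. Since (13) needs only continuity and error at most 2, this count can replace Lemma 9, and it gives the same exponent.

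### B.2 Proof of Theorem 2

This time we align the lenses with the geodesics arriving at the target, so that they act on rays from any base point.

In (9), take constants $a<\alpha<\beta<b$ with
$$\frac{\beta-(k+1)\alpha}{k+2}>\gamma'.$$
We choose small constants $\tau$ and $\eta$, then large constants $T$ and $D$, in that order. Finally we let a height $n$ tend to infinity. Put
$$\rho=e^{-\alpha n},\qquad\delta=\big(ne^{-(\alpha+\beta)n}\big)^{\frac1{k+2}},\qquad\ell=\frac\delta{\rho\sqrt n},\qquad\kappa=\eta\delta^{k+1}\ell=\eta\sqrt n\,e^{-\beta n}.$$
Writing $A\ll B$ for $A/B\to0$, we have
$$e^{-\beta n}\ll\kappa\ll\delta\ll\rho,\qquad\rho\ell\ll\delta\ll\ell\ll1.\tag{14}$$

Write $\omega=(u,w)$ and $H_t=\operatorname{diag}(e^{-2\alpha t}I,e^{-2\beta t}I)$. A unit-speed geodesic of $F\,ds_0^2$ has horizontal momentum $\xi=FH_t^{-1}\dot\omega$. While it ascends,
$$\frac{d\omega}{dt}=\frac{H_t\xi}{\sqrt{F-\xi\cdot H_t\xi}},\qquad\frac{d\xi}{dt}=\frac{\nabla_\omega F}{2\sqrt{F-\xi\cdot H_t\xi}}.\tag{15}$$

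**Step 1 – A Random Lens.** For $t\in[0,1]$ and $|\xi|\le\frac12$, let $X_t(\xi)$ be the horizontal displacement of a background geodesic with momentum $\xi$ between heights $t$ and $n$. By (15), this map is odd in $\xi$, and its derivatives are bounded uniformly in $n$. The matrix $DX_t(0)=\int_t^nH_s\,ds$ is diagonal, with entries in $[c,C]$.

Hence $z(t,\omega)=X_0(X_t^{-1}\omega)$ is defined for $\omega$ in a fixed neighbourhood of 0, with uniformly bounded derivatives, and $z(0,\omega)=\omega$. It is constant along the background geodesics that arrive at $(n,0)$. Along one that arrives at $(n,E)$, we therefore have $|dz/dt|\le C|E|$.

Fix a smooth, compactly supported $\varphi$ on $\mathbb R^{m-1}$ that equals the last coordinate on $[-1,1]^{m-1}$. For independent uniform signs $\sigma_i$, put
$$F=1+\eta\,\delta^{k+2}\chi(t/\ell)\sum_{i\in\mathbb Z^{m-1},\ |i|\le2\tau/\delta}\sigma_i\,\varphi\big(z(t,\omega)/\delta-i\big).$$
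Since $\ell\ge\delta$, we have $\|F-1\|_{C^{k+2}}\le C\eta$. For small $\eta$, the metric $F\,ds_0^2$ thus belongs to $\mathcal H^k(m,a,b)$, with $\Lambda$ independent of $n$.

**Step 2 – Each Ray Fails with Probability at Least One Half.** An *entry* is an upward crossing of $\{t=0\}$ at a position $\omega_0$ with momentum $\xi_0$, where $|\omega_0|,|\xi_0|\le\tau$. Fix any constant $C_1$. The entry *succeeds* if its geodesic reaches height $n$ with
$$|u|\le C_1\rho,\qquad|w|\le C_1e^{-\beta n}.$$
We claim that, for large $n$, each entry succeeds with probability at most $\frac12$. Moreover, for a suitable constant $C_2$, entries with $C_2\delta$-separated positions succeed independently.

By (15), while $0\le t\le\ell$, the geodesic differs from the background one by $O(\kappa)$ in momentum and $O(\kappa\ell)$ in position. It therefore arrives within $O(\kappa)$ of
$$E=\omega_0+X_0(\xi_0).\tag{16}$$
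If $|E|>3C_1\rho$, the entry never succeeds. Otherwise, for every choice of signs,
$$z=\omega_0+O(\rho\ell+\kappa\ell)=\omega_0+o(\delta)$$
throughout the lens. Only signs with $|i\delta-\omega_0|\le C\delta$ then affect the geodesic, which gives independence.

Now let $i$ be a lattice point nearest to $\omega_0/\delta$, and flip $\sigma_i$. Let $\mathbf e$ be the last basis vector. Along the two resulting geodesics, the values of $\nabla_\omega F$ differ by
$$\pm2\eta\delta^{k+1}\chi(t/\ell)\,(\mathbf e+O(\ell))+O(\eta\delta^k\kappa\ell).$$
The last term accounts for their different positions. The two square roots in (15) are $1+O(\tau)$ and differ by $o(1)$. So the momenta at height $\ell$ differ by
$$\pm\kappa\,(\mathbf e+O(\tau)+o(1)).$$
At these momenta, $DX_\ell=DX_\ell(0)+O(\tau)$. For small $\tau$, the last coordinates at height $n$ therefore differ by at least $c\kappa$. By (14), the two geodesics cannot both succeed. This proves the claim.

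**Step 3 – Two Lenses.** Place two independent copies of the lens, translated to $u=\pm De_1$, and call the resulting manifold $\mathcal Y$. Entries and success are defined for each copy by translation.

Suppose that $|u(y)-De_1|\ge D-1$, and consider a geodesic from $y$ to a point at bounded distance from $(n,De_1,0)$. We claim that it makes an entry to the $+$ lens without having met that lens before, at distance at least 2 from $y$.

Each lens lies in a convex ball of radius 1. Outside these two balls, the geodesic consists of at most three background geodesics. Its momentum changes by $o(1)$ in total, since $|\nabla F|=o(1)$.

On a background geodesic, write $\dot t=-\cos\vartheta$ with $\vartheta\in[0,\pi]$. The inequality $\ddot t\ge\alpha(1-\dot t^2)$ gives $\int\sin\vartheta\le\pi/\alpha$. So if the whole geodesic stayed above height $-T$, its displacement in $u$ would be at most $3\pi e^{\alpha T}/\alpha+C$. For large $D$ this is impossible.

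The geodesic therefore reaches height $-T$, and so $|\xi|\le e^{-\alpha T}+o(1)$ all along it. For large $T$, it follows that above height $-1$,
$$|\dot t|\ge\tfrac12,\qquad|d\omega/dt|\le Ce^{-2\alpha t}|\xi|.$$
Its part above height $-1$ thus consists of a final ascent and possibly an initial descent. Each has horizontal displacement at most $\tau/2$. The descent stays horizontally near $y$ and misses the $+$ lens. The ascent makes the required entry. The same argument applies to the $-$ lens.

**Step 4 – The Target.** Put $f(0)=(-1,0,0)$. As $\pm x_1$ increases from 0, let $f(x)$ move horizontally to $(-1,\pm De_1,0)$ and then vertically to height $n$. Use background speed $\frac12$ below height 1 and speed 1 above it.

On the two remaining half-spaces, set
$$f=(n,\ \pm De_1+\rho\,\Phi_\pm(x),\ 0).$$
Here $\Phi_\pm$ is 1-Lipschitz, is compactly supported inside its half-space, and maps a $q$-dimensional cube $K_\pm$ affinely onto $[-C_3-1,C_3+1]^q$, with $C_3=3e^{3\beta}$. Then $f$ is 1-Lipschitz for all signs. We can arrange that $K_\pm\subset B_R$ with $R=n+C$.

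Suppose that $\operatorname{Exp}_y\circ g$ has error at most 1 on $B_R$. For at least one sign, $|u(y)\mp De_1|\ge D$; say this sign is $+$. By Step 3, for each $x\in K_+$ the ray in direction $g(x)$ makes an entry. It crosses height $n$ transversally, within distance 3 of $f(x)$.

The $u$-coordinate of this crossing is continuous in $x$ and is within $C_3\rho$ of that of $f(x)$. By Brouwer's theorem, these coordinates cover $De_1+\rho[-1,1]^q$.

The entry momentum is the horizontal differential of $d(y,\cdot)$. By (G1), it is a $C$-Lipschitz function of the entry position. Together with (16), this shows that there are
$$M=\lfloor c(\rho/\delta)^q\rfloor$$
inputs in $K_+$ whose entry positions are $2C_2\delta$-separated.

**Step 5 – A Union Bound.** Put $W=e^{q\gamma'R/2}$. By the choice of $\alpha$ and $\beta$, we have $W^2\ll M$. Suppose, in the situation of Step 4, that $\operatorname{size}(g)\le W$ and $d(y,f(0))\le W$.

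Express directions in the orthonormal coordinate frame of (9). Choose an $e^{-CW}$-net of the background ball of radius $2W$ about $f(0)$. Cover $\mathbb R^m$ by polyhedral cones of angular diameter at most $e^{-CW}$, obtained by subdividing the faces of $[-1,1]^m$. Mark one direction in each cone. The net and the family of cones have $e^{O(W)}$ elements and do not depend on the signs.

The *certificate* of $(y,g)$ consists of the chosen lens, a nearest net point to $y$, and the set of cones met by $g(K_+)$, or by $g(K_-)$ for the other lens. By Lemma 9, there are at most $2^{CW^2}$ possible certificates. The *marked rays* of a certificate start at its net point in the marked directions of its cones.

By the Jacobi equation, the geodesic flow up to time $2W$ is $e^{O(W)}$-Lipschitz. So, if the net and the cones are fine enough, each marked ray stays within $e^{-W}$ of the corresponding rays of the GDN up to that time. In particular, it passes within distance 2 of $f(K_+)$.

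Take $C_1$ large. By Step 3, every marked ray makes an entry before meeting the $+$ lens, and this entry succeeds. By Step 4, $M$ of these entries have $C_2\delta$-separated positions.

Now fix a possible certificate, and condition on the signs of the other lens. Each marked ray is then determined until it first meets the chosen lens, and so is any entry it makes by then. If $M$ of these entries are $C_2\delta$-separated, fix such a family. By Step 2, all its members succeed with probability at most $2^{-M}$.

Hence the probability that some pair $(y,g)$ as above exists is at most $2^{CW^2-M}$, which is less than 1 for large $R$. Some choice of signs admits no such pair. ∎

## References

- R. Arabpour, J. Armstrong, L. Galimberti, A. Kratsios, G. Livieri. Low-dimensional approximations of the conditional law of Volterra processes: a non-positive curvature approach. arXiv:2405.20094, 2024.
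- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
- D. Burago, S. Ivanov. Boundary distance, lens maps and entropy of geodesic flows of Finsler metrics. *Geometry & Topology* 20, 2016.
- J. Eichhorn. The boundedness of connection coefficients and their derivatives. *Mathematische Nachrichten* 152, 1991.
- K. Elamvazhuthi, S. Biswal, K. Rosenblum, A. Katyal, T. Qu, G. Ma, R. Sonthalia. Geometry-preserving neural architectures on manifolds with boundary. arXiv:2602.03082, 2026.
- O. Ganea, G. Bécigneul, T. Hofmann. Hyperbolic neural networks. *NeurIPS*, 2018.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- B. Hasselblatt. Regularity of the Anosov splitting and of horospheric foliations. *Ergodic Theory and Dynamical Systems* 14, 1994.
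- M. Hirsch, C. Pugh. Smoothness of horocycle foliations. *Journal of Differential Geometry* 10, 1975.
- S. Jacobsson, R. Vandebril, J. Van der Veken, N. Vannieuwenhoven. Approximating maps into manifolds with lower curvature bounds. arXiv:2403.16785, 2024.
- P. Kidger, T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- A. Kratsios, E. Bilokopytov. Non-Euclidean universal approximation. *NeurIPS*, 2020.
- A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.
- A. Kratsios, L. Papon. Universal approximation theorems for differentiable geometric deep learning. *Journal of Machine Learning Research* 23, 2022.
- X. Pennec, P. Fillard, N. Ayache. A Riemannian framework for tensor computing. *International Journal of Computer Vision* 66, 2006.
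- P. Petersen. *Riemannian Geometry*, 3rd edition. Springer, 2016.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 1968.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
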